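# Identity of Nearest-Neighbor and Potential Function Rules with Many Hyperplanes: A Criterion and a Classification for Tame Samples

Claude

*Autonomous unpublished manuscript*

**Abstract** – Srihari, Snabb and White characterized identity of the nearest-neighbor and exponential potential function decision surfaces when the former is one hyperplane. Here their theorem is extended to any number of hyperplanes in $\mathbb R^d$, under one restriction: among the hyperplanes carrying the nearest-neighbor surface, each that is not a mirror exchanging the classes is oblique to at most one other such hyperplane. For these *tame* samples the weighting condition alone is necessary and sufficient for identity. Their identity surfaces are exactly the orthogonal products of parallel families, finite reflection arrangements, and triples of altitudes of acute isosceles triangles. Each occurs with distinct, unweighted samples. When the samples and the exponent are algebraic, the restriction is not needed.

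## 1. INTRODUCTION

Given labelled samples from two classes, the nearest-neighbor (n-n) rule$^{(1)}$ follows the closest sample, while the potential function (pf) rule$^{(2)}$ adds a contribution from every sample. With an exponential potential the first decision surface is piecewise linear and the second is the zero set of an analytic function, yet the two may coincide.

Srihari, Snabb and White$^{(3)}$ found two sources of such identity. Their Theorem 1 concerns samples symmetric in every hyperplane of the n-n surface. Their Theorem 2 shows that, for a single hyperplane, identity is equivalent to a weighting condition along its normals. For several hyperplanes they test weighting and a Voronoi condition on each. These tests place the n-n surface inside the pf surface, but the reverse inclusion is not proved there for asymmetric samples. Every identity surface they exhibit is a parallel family or a reflection arrangement. Reflection arrangements also arise in the related work of Agranovsky and Quinto$^{(4)}$ on sets where a wave from finitely many sources vanishes at all times. Here only one value of the exponent is available.

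We prove that weighting is necessary and sufficient for all tame samples (Theorem 3). For the exponential potential this contains both theorems just mentioned. The n-n surface is not assumed to consist of whole hyperplanes; that becomes a conclusion. We then determine all identity surfaces of tame samples (Theorem 4), including a continuous family of neither earlier kind. Finally we give cases in which tameness need not be assumed, among them algebraic data. The general case without tameness is not settled.

## 2. THE TWO DECISION RULES

### Decision surfaces

Let $A,B\subset\mathbb R^d$ be finite, nonempty and disjoint. Put $U=A\cup B$, with $\epsilon=1$ on $A$ and $\epsilon=-1$ on $B$. The n-n surface $\Sigma$ consists of the points equidistant from $A$ and $B$. Off $\Sigma$, let $\ell(x)=\pm1$ be the label of the nearest samples. For $h>0$ the pf surface is the zero set of $\sum_u\epsilon(u)e^{-h|x-u|^2}$. *Identity* means that the two surfaces are equal.

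After a dilation $h=1/2$. For any choice of origin, the pf surface is then the zero set of

$$F(x)=\sum_u c(u)e^{\langle u,x\rangle},\qquad c(u)=\epsilon(u)e^{-|u|^2/2}.\tag{1}$$

A *facet* is a $(d-1)$-dimensional intersection of the Voronoi regions of two unlike samples. The hyperplane it spans is a *carrier*. Both labels occur arbitrarily near each point of $\Sigma$, and faces of lower dimension cannot disconnect a ball. Hence $\Sigma$ is the union of its facets, and $\ell$ is constant on each open chamber cut out by the carriers.

We often use Descartes' rule:$^{(5)}$ a nonzero real exponential sum in one variable has no more real zeros, with multiplicity, than its coefficients have sign changes when ordered by exponent.

### Weighting and mirrors

Call $D=\{x:\langle x,e\rangle=t\}$, with $|e|=1$, *balanced* if

$$\sum_{u\in U\cap L}\epsilon(u)e^{-h\,\mathrm{dist}(u,D)^2}=0\quad\text{for every line }L\perp D.\tag{2}$$

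This is the weighting condition of reference 3. It says that $\sum_{u\in L}c(u)e^{t\langle u,e\rangle}=0$ for each $L$. By independence of exponentials, it holds exactly when $F$ vanishes on $D$.

A hyperplane is a *mirror* if reflection in it exchanges $A$ and $B$. A mirror is a balanced carrier and contains the centroid of $U$. The mirrors are permuted by their own reflections, so they form the arrangement of a finite reflection group.$^{(6)}$ The other carriers are called *asymmetric*. Two hyperplanes are *oblique* if they are neither parallel nor perpendicular.

*Definition.* The sample is **tame** if each asymmetric carrier is oblique to at most one other asymmetric carrier.

### Three concurrent lines

Let $v_1,v_2\in\mathbb R^2$ be unit vectors with $\langle v_1,v_2\rangle=-k$, where $|k|<1$. Give $u$ the coordinates $s=\langle u,v_1\rangle$ and $t=\langle u,v_2\rangle$, and put

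$$Q(s,t)=s^2+t^2+2kst=(1-k^2)|u|^2,\qquad \pi(s,t)=(s-t)(t+ks)(s+kt).\tag{3}$$

The factors of $\pi$ vanish on $\mathbb R(v_1+v_2)$, $\mathbb Rv_1$ and $\mathbb Rv_2$ respectively. The first line is a mirror and the other two are balanced exactly when

$$c(s,t)=-c(t,s),\qquad \sum_t c(s,t)=0\ \text{ for every }s.\tag{4}$$

In that case every function $g$ satisfies

$$\sum_{s>t}c(s,t)\,[g(s)-g(t)]=0.\tag{5}$$

If $k>0$, the lines are the altitudes of an acute isosceles triangle with apex angle $\arccos k$. The half-plane $s>t$ then contains three chambers: $C_+$, where $t+ks>0$; $C_-$, where $s+kt<0$; and $C_0$, where $-s/k<t<-ks$. The polynomial $\pi$ is positive on $C_\pm$ and negative on $C_0$.

## 3. IDENTITY CONDITIONS

### Weighting condition

For a subspace $V$, a *$V$-slice* is a nonempty intersection of $U$ with a translate of $V$, regarded as a sample in $V$. A balanced hyperplane or mirror with normal in $V$ remains so for every $V$-slice. A slice is *extreme* if some function $\langle z,\cdot\rangle$ with $z\in V^\perp$ is larger on it than on every other slice. A generic $z$ selects an extreme slice.

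**Lemma 1.** *Suppose all carriers are balanced and $V$ is spanned by normals of carriers. The carriers of an extreme $V$-slice are exactly the traces of the carriers with normal in $V$. If $d=2$, the label changes across every unbounded edge of the arrangement of carriers.*

*Proof.* Let $z$ select the slice $U'$. A generic point $y$ of a facet of $U'$ has exactly two nearest samples in $U'$. For large $\tau$ they are the only nearest samples of $y+\tau z$ in $U$. Thus each carrier of $U'$ is a trace.

Suppose $m$ carriers of $U$ have normal $e\in V$. An extreme $\mathbb Re$-slice of $U'$ is balanced at $m$ points, so it has at least $m$ label changes. By the first paragraph, applied to $U'$, there are at least $m$ carriers of $U'$ with normal $e$. This proves the first assertion. For the second, take $V=\mathbb Re$ and both directions of $z$. Q.E.D.

**Lemma 2.** *Let $U'$ be a $V$-slice nearest to the flat $z+V$. Each $u\in U'$ is a nearest sample of its projection on $z+V$. It is the only one if the nearest slice is unique.*

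*Proof.* The distance from $u$ to its projection is the distance from $U$ to the flat. Another sample attaining it has the same projection and lies in another nearest slice. Q.E.D.

**Lemma 3.** *Let $d=2$ and let all carriers be balanced.*

(a) *If the carriers are an even number of lines through the origin, the perpendicular to each at the origin is also a carrier.*

(b) *Suppose the carriers are $x=t_j$ and $y=t_j$, where $t_1<\dots<t_m$ and $m\ge1$, together with a mirror $x=y$ and possibly a mirror $x=-y$. Then both diagonal mirrors occur, $m=1$ and $t_1=0$.*

(c) *If the carriers are the three lines of (3), and $s=t$ is a mirror, then $k>0$.*

*Proof.* (a) By Lemma 1 the labels alternate around the origin. If the perpendicular $L$ to a carrier $D$ is not a carrier, its two halves have the same label. A nearest slice parallel to $L$ is balanced, so it contains a sample of the other label. By Lemma 2 that sample projects to the origin. It therefore lies on $D\subset\Sigma$, which is impossible.

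(b) Suppose first that only $x=y$ occurs. By Descartes' rule some combination $\phi(y)$ of the $e^{t_jy}$ has simple zeros at $t_1,\dots,t_{m-1}$ and no others. Weighting on vertical lines gives

$$\sum_{x>t_m}\ \sum_y c(x,y)\phi(x)\phi(y)=0.$$

The terms with $y>t_m$ cancel by the mirror. By Lemma 1, in the region $x>t_m\ge y$ no sample lies on a carrier, and the label alternates with the sign of $\phi(y)$. The remaining terms are thus nonzero and of one sign. At least one exists: the rightmost vertical slice lies beyond the carrier $x=t_m$, and it has $t_m$ as a carrier. This is a contradiction.

So both diagonals occur, and the set of $t_j$ is symmetric about $0$. If $m\ge2$, use $m-1$ of the exponentials to form $\phi$ with simple zeros exactly at $t_2,\dots,t_{m-1}$, and sum over $|x|>t_m$. The terms with $|y|>t_m$ cancel. Those with $x>t_m\ge|y|$ have one sign, as before. The rest have the same sign, because negation preserves both $c$ and the sign of $\phi(x)\phi(y)$. This is again a contradiction.

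(c) Part (b) excludes $k=0$. Suppose $\kappa=-k>0$. By Lemma 1, $\ell=\pm\operatorname{sgn}\pi$. Since $\pi<0$ for $s>0\ge t$, equation (5) with $g=1_{(0,\infty)}$ shows that a sample with one positive coordinate has two.

Take a facet containing an initial segment of the ray $\mathbb R_+v_1$. Its two samples are nearest to the origin and have the form $(s,\kappa s\pm\tau)$ with $\tau>0$. One lies in the sector between $v_1$ and $v_1+v_2$, so $s>0$. Let $\sigma$ be the least positive coordinate of any sample. Then $\kappa s>\sigma$, so every sample has norm greater than $\sigma/\kappa$.

The samples $(\sigma,t)$ have $t>\sigma$ and include both labels. In that range $\pi(\sigma,t)$ changes sign only at $\sigma/\kappa$, so one of them has $\sigma<t<\sigma/\kappa$. Its norm is less than that of $(\sigma,\sigma/\kappa)$, which is $\sigma/\kappa$. This is a contradiction. Q.E.D.

Join two carriers when they are not perpendicular, and call the connected classes *components*. Their normals span mutually orthogonal spaces $V_1,\dots,V_q$. Write $\mathbb R^d=V_0\oplus V_1\oplus\dots\oplus V_q$, and regard each component as an arrangement in its own space.

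**Theorem 1.** *If the sample is tame and all carriers are balanced, each component has one of these types:*

- **I.** *Finitely many points on a line.*
- **II.** *The arrangement of a finite reflection group, consisting of mirrors.*
- **II′.** *The hyperplanes $x_i=0$ and $x_i=\pm x_j$ in $\mathbb R^r$, $r\ge2$, the latter being mirrors.*
- **III.** *The three lines of (3) with $0<k<1$, the line $s=t$ being a mirror.*

*Proof.* Consider a component of dimension at least two that contains an asymmetric carrier.

Suppose it contains oblique asymmetric carriers $D_1,D_2$, with normals spanning a plane $E$. By tameness every other asymmetric carrier is perpendicular to both. Reflection in a mirror therefore sends $\{D_1,D_2\}$ to itself or to a pair with normals in $E^\perp$. The latter is impossible, since a reflection fixes a nonzero direction in $E$. So each mirror has its normal in $E$ or $E^\perp$, and the component lies in $E$.

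A mirror with normal in $E$ cannot be perpendicular to both $D_i$. It must exchange them, and so is one of their two bisectors. Pass to an extreme $E$-slice. Lemma 3(a) excludes zero or two bisectors, and Lemma 3(c) gives type III.

Otherwise the normal directions of the asymmetric carriers in the component are given by orthonormal vectors $e_1,\dots,e_r$. Each mirror of the component permutes the $\pm e_i$. Its normal is therefore parallel to some $e_i$ or $e_i\pm e_j$, or is orthogonal to all the $e_i$. Connectedness excludes the last possibility. It also shows that the pairs $\{i,j\}$ having a diagonal mirror form a connected graph on $\{1,\dots,r\}$.

Put the origin at the centroid and apply Lemmas 1 and 3(b) to each such pair. Both diagonals are mirrors, and $x_i=0$ is the only carrier with normal $e_i$. Reflecting along paths of the graph produces all the mirrors $x_i=\pm x_j$. This is type II′. Q.E.D.

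### Sign condition

Fix an arrangement of one of these types, with the origin on all its hyperplanes unless the type is I. Let $\pi$ be the product of its defining affine forms. Call a finitely supported real function $c\not\equiv0$ *admissible* if:

- $c\pi>0$ on its support;
- $F(x)=\sum c(u)e^{\langle u,x\rangle}$ vanishes where $\pi$ does;
- $c$ is odd in the mirrors specified for that type.

The magnitudes of $c$ are arbitrary here.

**Theorem 2.** *If $c$ is admissible, then $F\pi>0$ wherever $\pi\ne0$.*

*Proof.* *Type I.* With $m$ points, $c$ has at most $m$ sign changes and $F$ has $m$ known zeros. By Descartes' rule these zeros are simple, there are no others, and the support of $c$ meets all $m+1$ intervals. Thus $F$ and $\pi$ have the same sign near $+\infty$, and hence everywhere.

*Type II.* Let $W$ be the group, which may be reducible. For $u,x$ in one open chamber,

$$\sum_{w\in W}\det(w)e^{\langle wu,x\rangle}>0.\tag{6}$$

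Indeed, by the reflection formula of Gessel and Zeilberger,$^{(7)}$ in Grabiner's continuous form,$^{(8)}$ this sum is a positive multiple of the Dirichlet heat kernel of the chamber. Summing over orbits proves the assertion.

*Type II′.* Let $\Omega=\{u_1>\dots>u_r>0\}$, with $\pi>0$ there. Let $u'$ be $u$ with its last coordinate negated. Put

$$S=\det(\sinh u_ix_j),\qquad C=\det(\cosh u_ix_j),\qquad C^*=\det(\cosh u_ix_j-1).$$

For the group generated by the diagonal mirrors, the sums (6) at $u$ and $u'$ are $2^{r-1}(C\pm S)$. For the group of all signed permutations the sum is $2^rS$. Hence $0<S<C$ for $u,x\in\Omega$. Also

$$2^{1-r}F=\sum_{u\in\Omega}(\alpha_uS+\beta_uC),\qquad \alpha_u=c(u)-c(u'),\quad\beta_u=c(u)+c(u'),$$

and $|\beta_u|\le\alpha_u$.

Both $F$ and $S$ vanish on each $x_j=0$, so $G=\sum\beta_uC$ does too. The operations $G\mapsto G-G|_{x_j=0}$ leave $G$ unchanged, and together they replace $C$ by $C^*$.

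We now use interlacing integrals of the kind familiar from non-colliding diffusions.$^{(9)}$ Put $u_{r+1}=0$. Subtracting consecutive rows gives

$$C^*(u,x)=\prod_jx_j\int S(v,x)\,dv,\qquad S(u,x)=\prod_jx_j\int C(v,x)\,dv,$$

both integrals being over $u_{i+1}<v_i<u_i$. Therefore $0<C^*<S$, and $F(x)>0>F(x')$ for $x\in\Omega$. The mirrors give the other chambers.

*Type III* is treated in the Appendix. Q.E.D.

### Necessary and sufficient conditions

**Theorem 3.** *For a tame sample in $\mathbb R^d$ and any $h>0$, identity holds if and only if every carrier is balanced. The surface is then the union of the whole carriers, and the two rules agree off it.*

*Proof.* Under identity $F$ vanishes on each facet, and by analyticity on its carrier. This direction does not use tameness.

Conversely, let all carriers be balanced, and let $\pi_i$ belong to the $i$th component of Theorem 1. We first show that, off the carriers,

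$$\ell(x)=\pm\operatorname{sgn}\prod_i\pi_i(x_i)\tag{7}$$

with one fixed sign. It suffices to show that $\lambda=\ell(z+\cdot)$ equals $\pm\operatorname{sgn}\pi_i$ on $V_i$ for generic $z\in V_i^\perp$. The function $\lambda$ is constant on chambers and odd in the mirrors. By Lemma 2 the nearest $V_i$-slice, which is balanced, is labelled by $\lambda$.

- In type I, Descartes' rule makes $\lambda$ change at every point of the arrangement.
- In type II, oddness determines $\lambda$ up to sign.
- In type II′, the only other possibility is that $\lambda$ changes only across the diagonals. By (6), the exponential sum of the slice would then be nonzero off the diagonals. But it vanishes on $x_r=0$.
- In type III, suppose $\lambda$ agrees on $C_+$ and $C_0$. If it has that value on $C_-$ too, take $g(t)=t$ in (5). If not, take $g(t)=\max(t,-kt)$, for which $g(s)-g(t)$ has the sign of $s+kt$ when $s>t$. Either way all terms of (5) are nonzero and of one sign, a contradiction. The substitution $(s,t)\mapsto(-t,-s)$ treats $C_-$ and $C_0$.

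This proves (7), so $\Sigma$ is the union of the carriers. Exchanging the classes if necessary, take the plus sign.

Fix $x\notin\Sigma$. Starting from $c_0=c$, eliminate one component at a time:

$$c_i(u_0,u_{i+1},\dots,u_q)=\pi_i(x_i)\sum_{u_i}c_{i-1}(u_0,u_i,\dots,u_q)\,e^{\langle u_i,x_i\rangle}.$$

Weighting and oddness in the remaining variables are linear conditions, so they persist. By Theorem 2 and induction, $c_i\not\equiv0$, and on its support $c_i$ has the sign of $\prod_{j>i}\pi_j(u_j)$. Therefore

$$F(x)\prod_i\pi_i(x_i)=\sum_{u_0}c_q(u_0)e^{\langle u_0,x_0\rangle}>0.$$

Since $F$ vanishes on the carriers, the proof is complete. Q.E.D.

An *orthogonal product* of arrangements is the zero set of $\pi_1(x_1)\cdots\pi_q(x_q)$, $q\ge1$, for an orthogonal decomposition $\mathbb R^d=V_0\oplus\dots\oplus V_q$. As a set, an arrangement of type II′ is a reflection arrangement.

**Theorem 4.** *For every $h>0$, the identity surfaces of tame samples are exactly the orthogonal products of finite sets of points on a line, finite reflection arrangements, and triples of altitudes of acute isosceles triangles.*

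Theorems 1 and 3 show that no other surface occurs. The constructions are in the Appendix.

*Example.* Take $k=4/7$. For each step $s\to t$ of the paths

$$100\to-105\to20,\qquad 20\to100,\qquad 20\to252\to-308\to100,$$

take the four samples $\pm(s,t),\pm(t,s)$, labelled by the sign of $\pi$ in (3). There are twelve samples per class. The form $Q$ is constant on each path, with values $9025$, $88800/7$ and $69664$. So (4) reduces to

$$e^{-9025\mu}=e^{-88800\mu/7}+e^{-69664\mu},\qquad\mu=h/(1-k^2),$$

which has a positive root.

The samples with $|s|\ge105$ form unlike mirror pairs in $\mathbb Rv_1$. Those with $|s|=105$ have least norm, so no point of that line is nearer to a sample with $|s|<105$ than to all of them. Thus all three lines lie in $\Sigma$. By observation (∗) of the Appendix and Theorem 3, identity holds, although $\mathbb Rv_1$ and $\mathbb Rv_2$ are not mirrors.

## 4. IDENTITY DETERMINATION

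In the following cases tameness need not be assumed.

**Corollary.**

(a) *If the normals of any three carriers are independent, identity holds if and only if every carrier is balanced.*

(b) *If $h$ and all sample coordinates are algebraic, identity holds if and only if every carrier is a mirror.*

(c) *Any sample with an asymmetric carrier has identity for fewer than $|U|$ values of $h$.*

*Proof.* (a) A sample with at most two carriers is tame. With more, if all are balanced, Lemmas 1 and 3(a) make any two perpendicular. Theorem 3 applies.

(b) A carrier bisects two samples, so the exponents in (2) are algebraic. By the Lindemann–Weierstrass theorem,$^{(10)}$ exponentials of distinct algebraic numbers are linearly independent over $\mathbb Q$. Hence terms at equal distance must cancel, and a balanced carrier is a mirror. The converse follows from Theorem 3.

(c) On some normal to that carrier, (2) is a nonzero exponential sum in $h$ with at most $|U|$ terms. Apply Descartes' rule. Q.E.D.

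**Algorithm 1. Surface identity**

1(a) [carriers]. For each $a\in A$ and $b\in B$, retain their bisector if some $x$ satisfies $|x-a|=|x-b|<|x-u|$ for all other samples $u$.

1(b) [symmetry]. If every carrier is a mirror, report identity.

1(c) [weighting]. If some carrier fails (2), report non-identity.

1(d) [tameness]. If the sample is tame, report identity. Otherwise report that the test is inconclusive.

Step 1(a) is linear programming. For rational samples and algebraic $h$, part (b) of the Corollary lets us stop after step 1(b), reporting non-identity if it fails. Identity is then decided exactly, in time polynomial in the input length, with $d$ part of the input.

## 5. RESULTS AND DISCUSSION

For tame samples, weighting forces the n-n surface to consist of whole hyperplanes, restricts their angles, and excludes any further piece of the pf surface. The resulting list of surfaces is complete and independent of $h$. Identity is possible at angles that no finite reflection group allows, though never when both the samples and $h$ are algebraic.

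One case remains open here: a set of distinct samples that is not tame but has all carriers balanced. We neither construct such a set nor prove that none exists. It is the only case in which Algorithm 1 is inconclusive.

## APPENDIX

### Proof of Theorem 2 for type III

We divide out one factor for each family of vanishing line sums, as in discrete tomography,$^{(11)}$ and show that the quotient is positive. Write $x=\alpha v_1+\beta v_2$. Then $\pi(x)$ is a positive multiple of $\alpha\beta(\alpha-\beta)$. Put

$$M(p,q)=\sum_{s>p,\ t>q}c(s,t),\qquad \nu(p,q)=\int_0^\infty M(p+\tau,q-\tau)\,d\tau.$$

By (4), $M$ is antisymmetric with bounded support. Hence $\nu$ is symmetric with bounded support. Integration by parts gives

$$F(x)=\alpha\beta(\alpha-\beta)\iint\nu(p,q)e^{\alpha p+\beta q}\,dp\,dq.$$

Since $F\not\equiv0$, it suffices to prove $\nu(p,q)\ge0$ for $p>q$. From $M(p,q)=-\sum_{s>p,\,t\le q}c(s,t)$ we obtain

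$$\nu(p,q)=-\sum_{s>t}c(s,t)T(s,t),\qquad T(s,t)=\max\{0,\min(s-p,q-t)\}.$$

Replacing $c(s,t)$ by the admissible function $c(-t,-s)$ replaces $(p,q)$ by $(-q,-p)$. So assume $-p\le q<p$. By (5) it is enough to find $g$ such that

$$H(s,t)=g(s)-g(t)-T(s,t)$$

is nonnegative on $C_\pm$ and nonpositive on $C_0$. For then $\nu(p,q)=\sum_{s>t}cH\ge0$.

Set $g=0$ on $[-p/k,p]$. Extend it outward by using, alternately,

$$g(s)=g(-ks)+T(s,-ks),\qquad g(-s/k)=g(s)-(s-p)\qquad(s\ge p).$$

The function $g$ is continuous and piecewise linear. Since $T(s,-s/k)=s-p$, we have $H(s,-ks)=H(s,-s/k)=0$ for $s\ge p$. The slopes satisfy

$$g'(s)=\theta-kg'(-ks),\qquad g'(-s/k)=k(1-g'(s)),$$

where $\theta\in\{0,k,1\}$ is the slope of $T(s,-ks)$. The value $\theta=0$ requires $ks\le-q\le p$, and there $g'(-ks)=0$. By induction $0\le g'\le1$.

Let $R=\max\{p,(p+q)/(1-k)\}$. For $p\le s\le R$ we have $T(s,-ks)=s-p$. Thus $g(t)=\max(0,t-p)$ on $[-R/k,R]$.

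*Suppose $s\le R$ and $t<s$.* If $T=0$, then $H\ge0$ by monotonicity. If $T>0$, then $g(s)=s-p\ge T$ and $g(t)\le0$, so again $H\ge0$. On $C_0$ we have $g(t)=0$ and $T=g(s)$, so $H=0$.

*Suppose $s>R$.* Put $t^*=p+q-s$, so that $-s/k<t^*<-ks$. As a function of $t$, $T$ has slope $-1$ on $[t^*,q]$ and slope $0$ elsewhere. Also $g=0$ on $[q,p]$. Hence $H$ is nonincreasing on $(-\infty,t^*]$, nondecreasing on $[t^*,p]$, and nonincreasing on $[p,s]$. These intervals contain its zeros $-s/k$, $-ks$ and $s$ respectively. The required signs follow. Q.E.D.

### Proof of Theorem 4

It suffices to realize each factor. For the Cartesian product of the samples, with labels multiplied, the potential sum factors and nearest samples are found componentwise. Mirrors of the factors remain mirrors, so tameness is preserved.

We use the following observation.

(∗) *If $\epsilon=\operatorname{sgn}\pi$ on $U$ and $\{\pi=0\}\subset\Sigma$, then $\Sigma=\{\pi=0\}$.*

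Otherwise a point of an open chamber would have a nearest sample $u$ in another chamber. The segment joining them would meet $\{\pi=0\}$ at a point whose only nearest sample is $u$.

By (∗) and Theorem 3, we need only make the hyperplanes balanced and contained in $\Sigma$, with the required labels and mirrors. For a reflection arrangement, the orbit of a point in a chamber does this.

For points $t_1<\dots<t_m$ on a line, put $\Gamma(y)=(e^{-h(y-t_j)^2})_{j\le m}$. Choose $y_0<t_1<y_1<\dots<t_m<y_m$ with $\Gamma'(y_1),\dots,\Gamma'(y_m)$ independent. This is possible because their determinant is a nonzero analytic function. Take a nontrivial relation $\sum\lambda_i\Gamma(y_i)=0$. By Descartes' rule the $\lambda_i$ are nonzero and alternate in sign.

Use the samples $y_i+\xi_i+j/n^2$ for $1\le j\le n|\lambda_i|$, with $\xi_0=0$. Add the samples $t_j\pm\eta$ for a small fixed $\eta$, and label the $i$th interval by $\operatorname{sgn}\lambda_i$. Divided by $n$, the weighting equations converge in $C^1$ to $\sum\lambda_i\Gamma(y_i+\xi_i)=0$. For large $n$ they have a solution near $\xi=0$. The pairs $t_j\pm\eta$ put each $t_j$ in $\Sigma$.

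There remain the three lines of (3). The case $k=1/2$ is a reflection arrangement, so let $k\ne1/2$. The lines are invariant under dilation, so we may take $h=1-k^2$.

**Step 1. Graphs.** An edge $\{s,t\}$ between real numbers stands for the samples $(s,t)$ and $(t,s)$, labelled by $\operatorname{sgn}\pi$. Direct it from $t$ to $s$ if $\pi(s,t)>0$, and give it flow $e^{-Q(s,t)}$. Edges run from the smaller end to the larger, unless the ends have opposite signs and their absolute values have ratio in $(k,1/k)$. Weighting means conservation of flow at every vertex.

We always include the negative of each edge. Conservation at $s$ then implies it at $-s$. Besides single edges we use two other connections.

- A *loop* at $y$ is the edge $\{y,-y\}$. It leaves $y$ if $y>0$ and enters $y$ if $y<0$.
- For $a<b<0$ with $a/b$ near $1$, a *link* is the path $b\to z\to a$, where $z=-(a+b)/2k$.

Both edges of a link have exponent $Q^*(a,b)=(1-k^2)z^2+(b-a)^2/4$, so flow is conserved at $z$. The samples $(z,a)$ and $(z,b)$ are unlike mirror images in $\mathbb Rv_1$.

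For an edge, link or loop $e$, let $Q_e(s,t)$ be $Q(s,t)$, $Q^*(s,t)$ or $Q(s,-t)$ respectively. A *scheme* is a finite set of nodes $v\in\mathbb R$, with masses $m_v>0$ and connections, such that $R_v(v)=0$ for each $v$, where

$$R_v(s)=\sum_{e=vw}\pm m_we^{-Q_e(s,w)}.$$

Here the sign records direction, and $w=v$ for a loop. The scheme is *regular* if each $R_v'(v)\ne0$ and the system $(R_v(v))_v$ has invertible Jacobian in the node positions.

**Step 2. Two regular schemes.** A *leaf* is a node $y$ having a loop and one connection $e$ to a *center* $x$ of mass $1$. Its equation determines its mass, and its contribution at $x$ is then

$$\phi(x,y)=\exp\{2(1-k)y^2-2Q_e(x,y)\}.$$

We require

$$\partial_yQ_e\ne2(1-k)y,\qquad \partial_yQ_e\ne4(1-k)y.\tag{8}$$

The first condition is $R_y'(y)\ne0$. The second lets us eliminate $y$ as a function of $x$ at fixed mass. The contribution then has logarithmic derivative

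$$\Lambda=\frac{4(1-k)y\,\partial_xQ_e}{\partial_yQ_e-4(1-k)y}.$$

For an edge, (8) reads $x+y\ne0$ and $kx+(2k-1)y\ne0$, and

$$\phi=e^{-2x^2-4kxy-2ky^2},\qquad\Lambda=\frac{4(1-k)y(x+ky)}{kx+(2k-1)y}.$$

Fix a small $\eta>0$. At scale $r>0$ put $a=-(k+\eta)r$ and $b=-(k-\eta)r$. Then $z=r$, and

$$\partial_aQ^*=-r\Big(\frac{1-k^2}{k}+\eta\Big),\qquad\partial_bQ^*=-r\Big(\frac{1-k^2}{k}-\eta\Big).$$

The *outer scheme* has center $a$. It has $P$ leaves near $b$, joined by links, and $P'$ leaves near $ry_0$, joined by edges, where $k^2/4<y_0<k^2/2$.

Condition (8) at $b$ excludes finitely many $\eta$. Avoiding finitely many $y_0$, we also obtain (8) at $ry_0$, unequal values of $\Lambda$ for the two groups, and unequal values of $\partial_aQ_e$. Choose $P/P'$ close to $\phi(a,ry_0)/\phi(a,b)$. Since $\phi(a,\cdot)$ is strictly monotone near $ry_0$, the flows at $a$ can be made equal with distinct leaves arbitrarily near $b$ and $ry_0$. The two inequalities then give, respectively, the invertible Jacobian and $R_a'(a)\ne0$.

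The *inner scheme* has centers $a$ and $b$, joined by a link. Edges join leaves in $[Y,2Y]$ to $a$, and leaves in $[-2Y,-Y]$ to $b$.

As $Y\to\infty$, $\phi$ tends uniformly to zero on these intervals, and the ratio of its extreme values is unbounded. So distinct leaves can be chosen with contributions totalling $e^{-Q^*(a,b)}$ at each center. For large $Y$, (8) holds because $k\ne1/2$. On each group, $\Lambda$ and $\partial_xQ_e$ have constant sign and magnitude of order $Y$. Thus $R_a'(a)$ and $R_b'(b)$ are nonzero. After the leaves are eliminated, the Jacobian determinant is a nonzero multiple of

$$(\Lambda_a+\partial_aQ^*)(\Lambda_b+\partial_bQ^*)-\partial_aQ^*\,\partial_bQ^*,$$

where $\Lambda_a,\Lambda_b$ are weighted means over the groups. This is nonzero for large $Y$.

In both schemes we take at least two leaves per group. They can then be moved to avoid any given finite set.

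**Step 3. Removing the masses.** For large $n$, replace each node $v$ by $n_v=\lfloor nm_v\rfloor$ copies $s_{v,i}$, whose positions are to be found. Replace each connection by all connections between copies. In particular a loop becomes all the edges $\{s_{v,i},-s_{v,j}\}$.

Write $i\sim j$ if $|i-j|=1$ or $i=j=n_v$. Make the following changes for $i\sim j$:

- At a leaf, delete $\{s_{v,i},-s_{v,j}\}$.
- At an outer center, insert that edge.
- At the inner centers, delete the link between $s_{a,i}$ and $s_{b,j}$.

Put $v^*=v$ in the first two cases, and let $v^*$ be the other center in the third. Conservation becomes

$$\widetilde R_v(s_{v,i})=\frac1n\sum_{j\sim i}\omega_v(s_{v,i},s_{v^*,j}),\qquad \widetilde R_v(s)=\frac1n\sum_{e=vw}\sum_j\pm e^{-Q_e(s,s_{w,j})}.\tag{9}$$

Here $\omega_v$ is, up to sign, the flow of the changed connection. Both $\omega_v$ and its derivative in the second argument are nonzero at $(v,v^*)$.

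At $s_{v,i}=v$ the error in (9) is $O(1/n)$. In the maximum norm, the derivative there is within $O(1/n)$ of the map

$$\xi\mapsto\big(R_v'(v)(\xi_{v,i}-\bar\xi_v)+(J\bar\xi)_v\big)_{v,i},$$

where $\bar\xi_v$ is the mean over copies and $J$ is the Jacobian of the scheme. By regularity its inverse is bounded independently of $n$. The second derivatives of (9) are also bounded independently of $n$. The contraction principle gives a solution with $s_{v,i}=v+O(1/n)$.

We check that the copies are distinct. Put $d_{v,i}=s_{v,i+1}-s_{v,i}$ for $i<n_v$, and $d_{v,n_v}=0$. The right side of (9) has one term for $i=1$ and two for $i=2$. So $|d_{v,1}|$ has exact order $1/n$. For $2\le i<n_v$, subtracting consecutive equations gives

$$n\,d_{v,i}=(\gamma_v+O(1/n))\,d_{v^*,i-1}+(\gamma_v+O(1/n))\,d_{v^*,i+1},$$

where $\gamma_v=\partial_2\omega_v(v,v^*)/R_v'(v)\ne0$. Downward induction on $i$ yields, uniformly,

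$$n\,d_{v,i}=(\gamma_v+O(1/n))\,d_{v^*,i-1}.$$

Thus $d_{v,i}\ne0$ for $i<n_v$. The ratio $d_{v,i}/d_{v^*,i}$ changes by a factor $1+O(1/n)$ every two steps, and there are $O(n)$ steps. Its magnitude therefore stays between positive constants. Hence $|d_{v,i}|\le|d_{v,i-1}|/3$ for large $n$. No sum of consecutive differences can vanish, so the copies are distinct.

**Step 4. Assembly.** Call a sample $\pm(z,t)$ a *guard* if $z$ is the middle vertex of a link and $t$ is one of its ends. Each guard has an unlike mirror image in $\mathbb Rv_1$. Below, $o(1)$ denotes an error made as small as desired by taking $\eta$ small, then the outer leaves close and $Y$ large, and finally $n$ large.

A guard at scale $r$ has both $|s|$ and $|u|$ equal to $r(1+o(1))$. Up to sign and an error $o(1)$, every other sample has one of the directions

$$(-k,1),\quad(1,-1),\quad(1,0),\quad(0,1),\quad(-k,y),\quad(y,-k),\qquad k^2/4\le y\le k^2/2.$$

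None is parallel to $v_1=(1,-k)$. So every non-guard satisfies $|s|\le(1-\delta)|u|$, with $\delta>0$ depending only on $k$. In an outer scheme a non-guard also satisfies $|u|\ge k^2r/5$ and $|s|\le(k+o(1))r$.

Choose scales $1=r_1<\dots<r_N$ with consecutive ratios between $1+\delta/4$ and $1+\delta/2$. Use inner schemes while $r_j\le10/k^2$, and outer schemes afterwards. Continue until $r_N$ exceeds twice the norm of every sample of the inner schemes. Choose scales and leaves so that all nodes have distinct absolute values, different from those of the middle vertices of links. Apply Step 3 to each scheme and take the union. Its samples are distinct and satisfy (4).

Let $u$ be a non-guard. Either it is the transpose of a guard or its norm is at least $2$. So some guard has norm at most $|u|$; let $w$ be one of largest such norm.

If a guard of larger norm exists, then $|u|\le(1+\delta/2+o(1))|s(w)|$, which gives $|s(u)|\le|s(w)|$. Otherwise $|s(w)|=r_N(1+o(1))$, and the same inequality follows from the choice of $r_N$ and the bound for outer schemes.

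Since

$$|\sigma v_1-u|^2=\sigma^2-2\sigma s(u)+|u|^2,$$

one of $\pm w$ is at least as near to $\sigma v_1$ as $u$ is. Every point of $\mathbb Rv_1$ therefore has a guard among its nearest samples, and so lies in $\Sigma$. The mirror $s=t$ puts the other two lines in $\Sigma$. By (∗) these three lines are the whole n-n surface. They are balanced and at most two are asymmetric, so Theorem 3 gives identity. Q.E.D.
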